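\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\bX}{\mathbf X}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}

\begin{document}

\title{\bf Determining the Number of Indexes for Classification:\\ Minimax Rates up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much must additional linear indexes reduce the Bayes error before the need for them can be detected? We answer this for a binary response, up to powers of $\log n$. Suppose that $k$ indexes, involving $a$ of the $p$ predictors, attain the Bayes error, and that we test whether $d<k$ indexes already do so. We assume sub-exponential tails, H\"older smoothness $s>1$ of the projected class densities, a regular decision boundary and $d$ well identified directions. No linearity condition is used, the class probability may depend on all the predictors, and $p$ may exceed $n$. For fixed $k$ and $p_*=a\log(ep/a)\le n$, the smallest detectable reduction is
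\[
(p_*/n)^{2s/(2s+1)}+(p_*/n^2)^{2s/(4s+k+1)}+n^{-2s^2/(2s+d)} .
\]
Each term can dominate, and the lower bound holds for standard normal predictors. The test, which uses an exhaustive search, gives a stopping rule that selects the number of indexes under the weakest signal possible, up to logarithmic factors. For moderate $p_*$, an index can be detected when it is polynomially too weak for any classifier to be sure of exploiting it.
\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Bayes error; Central discriminant subspace; Minimax testing; Order determination; Sufficient dimension reduction.

\medskip
\noindent{\sl MSC2020 subject classifications}: Primary 62H30; secondary 62G10, 62C20.
\end{quote}

\section{Introduction}

Dimension reduction for classification replaces a predictor $\bX\in\R^p$ by a few linear indexes, and every such method has to decide how many to keep. \citet{CWYZ} extract indexes one at a time by maximizing the mean variance index of \citet{CLZ}. Their aim is to classify in high dimensions without a model for the link and without the linearity condition of sliced inverse regression \citep{Li}. They suggest cross validation for the number of indexes, and leave its theoretically optimal choice as an open problem, with the criterion unspecified.

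We take the Bayes error as the criterion. The target is then the dimension of the central discriminant subspace of \citet{CookYin}, the smallest subspace that preserves the Bayes rule. Most work on order determination concerns instead the rank of a moment matrix; see \citet{BuraYang} and \citet{LuoLi}. The closest work to ours is that of \citet{YWLZ}, who compare cross-fitted prediction errors in successive dimensions. Their statistic is calibrated on the scale $n^{-1/2}$, under $o(n^{-1/4})$ conditions on the fitted rules. \citet{SSL} test whether a given set of covariates changes the sign of a treatment contrast. To our knowledge, the smallest detectable gain from an unknown additional index has not been determined, even for fixed $p$.

In this article we determine it up to logarithmic factors, for fixed and diverging $p$ and for sparse indexes with $p>n$. The response is binary, the projected class densities have smoothness $s>1$ and light tails, the decision boundary is regular, and $d$ of its normal directions are well identified. When $k$ indexes are known to suffice, the detection boundary for the error saved by going beyond $d$ indexes is
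\begin{equation}\label{rate}
\rho_n(d,k)=\Big(\frac{p_*}{n}\Big)^{\frac{2s}{2s+1}}+\Big(\frac{p_*}{n^2}\Big)^{\frac{2s}{4s+k+1}}+n^{-\frac{2s^2}{2s+d}},
\qquad p_*=a\log\frac{ep}{a}.
\end{equation}
Here $a$ bounds the number of predictors in the indexes, and $a=p$ imposes no sparsity. The first term comes from a smooth bend of the decision boundary in an unknown direction, and the second from an oscillating one. The third does not involve $p$. It arises because a fine ripple in the class probability can hide the new index inside the uncertainty about the $d$-index boundary. For instance, if $p$ is fixed, $s=2$ and $k=d+1$, then $\rho_n\asymp n^{-8/(d+10)}$. So the scale $n^{-1/2}$ is needlessly coarse for $d<6$ and unattainable for $d>6$.

Several ingredients have precedents. The exponent $s/(2s+1)$ is that of \citet{Horowitz} for estimating a linear boundary; see \citet{FNZ} for the sparse case and \citet{ChenGao} for integrals over level sets. The second term is of the type familiar from goodness-of-fit testing \citep{Ingster}. Our test combines a search over a net, as in \citet{Birge}, with multiscale polynomial corrections in the spirit of \citet{KP} and \citet{Robins}. The lower bounds draw on sparse priors as in \citet{CMW}, on moment matching \citep{LNS}, and on information percolation \citep{PW}. The main work is to remove the effect of the unknown $d$-index boundary with an error probability small enough for the search, and to show that what remains cannot be removed.

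Section 2 defines the problem and the test, and Section 3 gives two examples. Section 4 states the conditions and the theorems. Section 5 concludes, and all proofs are in the Appendix.

\section{Method}

\subsection{The index gap}

We observe $n$ independent copies of $(\bX,Y)\in\R^p\times\{-1,1\}$. For a subspace $V$ with orthogonal projection $\Pi_V$, let $q_{V,y}$ be the density on $V$ of $\Pr(\Pi_V\bX\in\cdot\,,Y=y)$. Put
\[
q_V=q_{V,1}+q_{V,-1},\qquad D_V=q_{V,1}-q_{V,-1},\qquad m_V=D_V/q_V .
\]
We call $D_V$ the signed density. The Bayes error based on $\Pi_V\bX$ is $R(V)=\frac12(1-\int|D_V|)$. Let $R^*$ be the Bayes error based on $\bX$, and define
\[
R_d=\inf_{\dim S=d}R(S),\qquad \Delta_d=R_d-R^*,\qquad d_*=\min\{d\ge1:\Delta_d=0\}.
\]
The gap $\Delta_d$ is the price of using only $d$ indexes. If $S\subset V$, with coordinates $z$ on $S$ and $w$ on $V\cap S^\perp$, then
\begin{equation}\label{fibre}
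R(S)-R(V)=\int\min\Big\{\int D_V^+(z,w)\,dw,\ \int D_V^-(z,w)\,dw\Big\}\,dz .
\end{equation}
For continuous $D_V$, therefore, $R(S)=R(V)$ exactly when no function $D_V(z,\cdot)$ takes both signs.

\subsection{A test and a stopping rule}

Fix integers $1\le d<k\le a\le p$. A subspace is $a$-sparse if it lies in the span of $a$ coordinate axes. For large constants $C_0,\dots,C_4$, chosen in the Appendix, set
\[
r=(\log n)^{-C_1},\qquad r'=(\log n)^{-C_2},\qquad \gamma=r/(\log n)^2,\qquad A=\lceil C_3p_*\log n\rceil .
\]

Let $S$ have dimension $d$. A \emph{configuration} for $S$ consists of a frame and two centres. The frame is an orthonormal basis of a $2a$-sparse subspace $V$ of dimension $j\in[k,2k]$, whose first $d$ vectors span $S$. Its coordinates are
\[
z=(t,u)\in\R\times\R^{d-1},\qquad w=(w_1,w_2)\in\R^{k-d}\times\R^{j-k}.
\]
The centres are points of $V$ with the same $z$ and with norms at most $(\log n)^2$. Around each we place the box $\{(rz,r'w):(z,w)\in[-4,4]^j\}$, and we rescale it to $[-4,4]^j$. From the first half of the sample we record $(z,w_1,Y)$ for the points in the first box, the \emph{test box}. From the second half we record $(z,Y)$ for the points in the other, the \emph{reference box}. Let $g(z,w_1)$ and $\bar g(z)$ be the signed densities of these two conditional laws.

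Call $\bar g$ \emph{$\gamma$-regular} if $\partial_t\bar g\ge\gamma$ on $[-3,3]^d$ and $\pm\bar g(\pm1,u)\ge\gamma$ on $[-3,3]^{d-1}$. It then has a unique zero $t=f(u)$ in $(-1,1)$, and we put
\begin{equation}\label{G}
G(u,w_1)=g(f(u),u,w_1).
\end{equation}
If $R(S)=R^*$, then \eqref{fibre} gives $g\bar g\ge0$, and hence $G=0$. The test looks for a violation of either property.

Let $N$ be the smaller of the two box counts, and keep $N$ points from each box. The configuration is ignored if $N<A(\log n)^{C_4}$. Otherwise we form kernel estimates of $g$ and $\bar g$ with a bandwidth that is a negative power of $\log n$. The configuration \emph{objects} to $S$ if
\begin{enumerate}
\item[(a)] the product of the two estimates at the origin is at most $-\gamma^2$; or
\item[(b)] the estimate of $\bar g$ is $2\gamma$-regular, and the test of $G=0$ constructed in Lemma \ref{local} rejects.
\end{enumerate}

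The candidates $S$ range over an $n^{-C_0}$-net of the $a$-sparse subspaces of dimension $d$. For each candidate we examine an $n^{-C_0}$-net of its configurations, and discard the candidate if one of them objects. The test $\psi_{d,k}$ rejects the hypothesis $\Delta_d=0$ if every candidate is discarded. Finally, $\hat d$ is the smallest $d<k$ that is accepted by all of $\psi_{d,d+1},\dots,\psi_{d,k}$, and $\hat d=k$ if there is none.

\section{The index gap in classification}

\subsection{Fisher's LDA}

Let $\bX\mid Y\sim N(Y\mu,\Sigma)$ with equal class proportions. Then $d_*=1$, with index $\Sigma^{-1}\mu$, and this is also the first maximal mean variance direction. However, $\beta^\T\bX$ is independent of $Y$ only if $\beta^\T\mu=0$. Unless $\mu$ is an eigenvector of $\Sigma$, some direction orthogonal to $\Sigma^{-1}\mu$ therefore has a positive mean variance index. The assertion $d=1$ in Theorem 2 of \citet{CWYZ} needs this qualification. The example explains why we stop on the gap rather than on marginal dependence.

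\subsection{Index model}

Suppose that $\E(Y\mid\bX)=F(B^\T\bX)\,b(\bX)$, where $B$ has $k$ orthonormal columns and $b$ is bounded below by a positive constant. The usual index model has $b=1$. In general $b$ describes label noise that may depend on every predictor. The central subspace can then be all of $\R^p$, while $d_*\le k$.

Conditions (1)--(3) below hold uniformly in $p$, with $a=p$, if $\bX$ is standard normal, $|F|+\|\nabla F\|$ is bounded below, and the derivatives of $F$ and $b$ up to order $\lceil s\rceil$ are bounded in operator norm. They continue to hold if the normal density is multiplied by a function that has the same smoothness and is bounded above and below. Such designs need not satisfy the linearity condition.

\section{The detection boundary}

Fix $s>1$, $L$ and $k$. The H\"older norm of order $s$ bounds the derivatives of order less than $s$, together with the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Let $\cP$ be the set of laws that satisfy the following conditions.

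\medskip
$(1)$ $\E\exp(|\beta^\T\bX|/L)\le L$ for every unit vector $\beta$.

$(2)$ If $\dim V\le2k$, then $q_V>0$. For each $x\in V$ and $y=\pm1$, the function
\[
v\mapsto q_{V,y}\big(x+v/(1+\|x\|)\big)\big/q_V(x)
\]
has H\"older norm at most $L$ on the unit ball of $V$.

$(3)$ There is an $a$-sparse subspace $T$ with $\dim T\le k$ and $R(T)=R^*$. For every $V\supset T$ with $\dim V\le2k$, we have $|m_V|+\|\nabla m_V\|\ge1/L$ on $V$.

$(4)$ There are zeros $x_1,\dots,x_d$ of $m_T$, of norm at most $L$, such that the matrix with columns $\nabla m_T(x_i)$ has $d$th singular value at least $1/L$.
\medskip

Conditions (1) and (2) concern only projections of bounded dimension. The scaling in (2) accommodates normal tails. Condition (3) says that $k$ indexes suffice and that the class probability crosses $1/2$ with nonzero slope. Condition (4) says that $d$ directions are clearly present, so the question is whether there are more. Throughout, $k\le a\le p$ and $p_*\le n$. Constants, and the meaning of ``$n$ large'', depend only on $(s,L,k)$ unless stated otherwise.

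\begin{theorem}[Upper bound]\label{upper}
There is a constant $C$ such that the following statements hold for large $n$.
\begin{enumerate}
\item[(i)] Assume Conditions (1) and (2). If some $a$-sparse subspace of dimension $d$ attains $R^*$, then $\psi_{d,k}$ rejects with probability at most $1/n$. This covers every law in $\cP$ with $\Delta_d=0$.
\item[(ii)] For every law in $\cP$, with probability at least $1-1/n$, all candidates $S$ with
\[
R(S)-R^*\ge(\log n)^C\rho_n(d,k)
\]
are discarded. In particular, $\psi_{d,k}$ rejects with this probability if $\Delta_d\ge(\log n)^C\rho_n(d,k)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let $L\ge L_0(s,k)$ and $\alpha\in(0,1)$. Let $\cP_0$ consist of the laws in $\cP$ with $\bX\sim N(0,I_p)$, and let $\underline\rho_n$ be \eqref{rate} with its last term divided by $(\log n)^{4s}$. There are $c>0$ and $n_0$, which also depend on $\alpha$, such that for $n\ge n_0$ every test $\psi$ satisfies
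\[
\sup_{P\in\cP_0:\ \Delta_d=0}P(\psi\text{ rejects})+\sup_{P\in\cP_0:\ \Delta_d\ge c\underline\rho_n}P(\psi\text{ accepts})\ge1-\alpha .
\]
\end{theorem}

The first term of \eqref{rate} dominates when $p_*\ge n^{(k-1)/(2s+k)}$, and one of the other two dominates below this threshold. For fixed $p$ and $k=d+1$, the third term is strictly dominant exactly when
\[
s<2\quad\text{and}\quad d>\frac{2s(2s-1)}{2-s}.
\]
In that case, letting $p$ grow like a small power of $n$ leaves the rate unchanged.

The stopping rule adapts to the true dimension, in that the upper bound $k$ does not enter its exponents.

\begin{theorem}[Choice of the number of indexes]\label{select}
Assume Conditions (1)--(3) with $\dim T=d_*$. If $d_*\ge2$, assume also Condition (4) with $d=d_*-1$, and
\[
\Delta_{d_*-1}\ge(\log n)^C\rho_n(d_*-1,d_*).
\]
Then $\Pr(\hat d=d_*)\ge1-k^2/n$ for large $n$. Conversely, let $L\ge L_0$ and $1\le d<k$. No rule selects $d_*$ consistently, uniformly over the laws in $\cP_0$ that have either $d_*\le d$, or $d_*=d+1$ and $\Delta_d\ge c(\log n)^{-4s}\rho_n(d,d+1)$.
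\end{theorem}

Cross validation looks for a gain that a fitted classifier actually achieves. Our last result shows that this can be a much stronger requirement than detecting the gap. Write $\mathrm{err}(\phi)$ for the error probability of a rule $\phi$.

\begin{theorem}[Detection before exploitation]\label{learn}
Let $L\ge L_0$, $0<\varepsilon\le1$ and $n$ be large. For every classifier $\hat\phi$ trained on the sample, with any number of indexes, there is a law in $\cP_0$ such that
\[
\Delta_d\asymp\varepsilon n^{-2s/(2s+k)}\qquad\text{and}\qquad \E\,\mathrm{err}(\hat\phi)\ge R_d-C\varepsilon\Delta_d .
\]
\end{theorem}

If $p_*\le n^{\kappa}$ with $\kappa<(k-1)/(2s+k)$, then $\rho_n$ is smaller than $n^{-2s/(2s+k)}$ by a power of $n$. Gaps well inside this range are detected uniformly over $\cP$, although no classifier can guarantee more than a vanishing fraction of the gain.

\section{Conclusion}

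Under Conditions (1)--(4), the rate \eqref{rate} is the minimax detection boundary for the number of discriminant indexes, up to powers of $\log n$. The result is information theoretic. Our test uses $s$, $L$ and $a$, and its search takes time exponential in $p_*\log n$, so we report no simulations. We do not know whether the boundary can be attained in polynomial time. The exact logarithmic factors, responses with more than two classes, and the removal of Condition (4) also remain open.

\section{Appendix}

The letters $c,C$ denote positive constants, and $\Lambda$ denotes a factor $C(\log n)^C$. All three may change from line to line. We write $x\la y$ for $x\le\Lambda y$. Kernels are products of one smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$.

\subsection{Proof of Theorem \ref{upper}}

\begin{lemma}\label{basic}
Assume Conditions (1) and (2), and let $\dim V\le2k$.
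\begin{enumerate}
\item[(a)] We have $\|\nabla\log q_V(x)\|\le C(1+\|x\|)$ and $q_V(x)\le Ce^{-\|x\|/C}$. The functions $q_{V,y}$ are $C$-Lipschitz, and $q_V$ is bounded below on each fixed ball. On the ball of radius $K\ge1$, the H\"older norm of $m_V$ is at most $CK^C$.
\item[(b)] $R(V)$ is continuous in $V$.
\item[(c)] For large $C_1$ and $C_2\ge C_1$, the rescaled class densities of every configuration have H\"older norm at most $C$. Let $C_0$ be large. If a configuration has boxes of probability at least $n^{-2}$, then moving its frame and centres by $Cn^{-C_0}$ changes $g$ and $\bar g$ by at most $n^{-2}$ in the $C^1$ norm. The new frame need not be sparse.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (2) gives the bounds on $\nabla\log q_V$ and $m_V$. In particular, $q_V$ is within a factor $2$ of $q_V(x)$ on the ball of radius $c/(1+\|x\|)$ about $x$. By Condition (1), this ball has probability at most $Ce^{-\|x\|/C}$. This gives the upper bound on $q_V$, and then the Lipschitz bound. Condition (1) also gives a point of bounded norm at which $q_V\ge c$, and the lower bound follows.

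Suppose two frames differ by $\zeta$. The corresponding coordinate vectors of $\bX$ differ by at most $C\zeta$ in mean. Smoothing with bandwidth $\eta$ shows that their class densities differ uniformly by at most $C(\eta+\zeta\eta^{-2k-1})$, hence by $C\zeta^{1/(2k+2)}$. Together with the tail bound, this proves (b). The H\"older bound in (c) follows from Condition (2). The estimate just obtained makes the change in $g$ and $\bar g$ uniformly smaller than any prescribed power of $n$. Interpolation with the H\"older bound gives the $C^1$ statement, because $s>1$.
\end{proof}

\begin{lemma}\label{ident}
For every law in $\cP$ there is a $d$-dimensional subspace $S_*\subset T$ such that
\[
\|\Pi_S-\Pi_{S_*}\|^2\le C\{R(S)-R^*\}\qquad\text{whenever }\dim S=d.
\]
\end{lemma}

\begin{proof}
Let $\chi_i\ge0$ be a smooth bump on $T$, centred at $x_i$, with a small constant radius. By the divergence theorem,
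\[
b_i:=\int_T1\{m_T>0\}\nabla\chi_i=-\int_{\{m_T=0\}}\chi_i\,\frac{\nabla m_T}{\|\nabla m_T\|}.
\]
Since $\nabla m_T$ is H\"older continuous, Condition (4) shows that $(b_1,\dots,b_d)$ has $d$th singular value at least $c$. Let $S_*$ be the span of these vectors.

Put $V=S+T$, and extend $\chi_i$ to $V$ by multiplying it by a fixed bump of integral one on $V\cap T^\perp$. The integral of $\nabla\chi_i$ over $\{m_T\circ\Pi_T>0\}$ is still $b_i$. Its integral over $\{m_S\circ\Pi_S>0\}$ belongs to $S$. Hence $\|(I-\Pi_S)b_i\|\le C\,\mathrm{vol}(E)$, where $E$ is the part of a fixed ball on which the two sets differ.

The first set defines a Bayes rule, so $\int_E|m_V|q_V\le R(S)-R^*$. On the ball, $q_V\ge c$. Condition (3) and the H\"older bound show that $\{|m_V|\le\eta\}$ has volume at most $C\eta$ there. Thus $\mathrm{vol}(E)\le C\eta+C\{R(S)-R^*\}/\eta$. Optimizing over $\eta$ completes the proof.
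\end{proof}

The next lemma is the core of the argument. In it we write $w$ for $w_1$, and put
\[
\theta(N,A)=(A/N)^{s/(2s+1)}+(A/N^2)^{s/(4s+k+1)}+N^{-s^2/(2s+d)} .
\]

\begin{lemma}\label{local}
Let $1\le A\le N\le n$ be integers. Consider independent labelled samples of size $N$ on $[-4,4]^k$ and $[-4,4]^d$, whose class densities have H\"older norm at most $C$. Let $g$ and $\bar g$ be the signed densities. Suppose that $\bar g$ is $\gamma$-regular, where $1/\gamma\la1$. Define $G$ by \eqref{G}, and put $\theta=\theta(N,A)$. There is a test that, with probability at least $1-Ce^{-A}$,
\[
\text{accepts if }\sup_{[-2,2]^{k-1}}|G|\le\theta,\qquad\text{and rejects if }\int_{[-1,1]^{k-1}}G^2\ge\Lambda\theta^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\theta$ is below any fixed negative power of $\log n$. Otherwise the second case is empty for a large $\Lambda$, and we always accept. Put $\ell=\theta^{1/s}$, so that
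\begin{equation}\label{Abound}
A\le N\ell^{2s+1},\qquad A\le N^2\ell^{4s+k+1}.
\end{equation}
Keep a Poisson number of observations, with mean $N/2$, from each sample. More than $N$ are requested with probability at most $e^{-N/6}\le e^{-A}$. So we may work with Poisson processes.

\medskip
\emph{Step 1. Reduction to one cell.} Put $\omega=\max\{\ell,A^{-1/(d-1)}\}$, with $\omega=\ell$ if $d=1$. Define $\omega'\le1$ by
\[
\omega^{d-1}\omega'^{\,k-d}=1/A .
\]
Note that $\omega'=1$ if $\omega>\ell$. Cover $[-1,1]^{k-1}$ by a grid of at most $CA$ cells in $[-2,2]^{k-1}$, with side $\omega$ in $u$ and side $\omega'$ in $w$. Let $Q_i$ be the average of $G^2$ over cell $i$. For each power of two $b\in[1,8A]$, put
\[
\tau=b^{1/2}\theta,\qquad N'=N/b,\qquad \bar N'=N'\omega'^{\,k-d}.
\]

In Steps 2--5 we construct a cell test. It accepts if $Q_i\le\tau^2$ and rejects if $Q_i\ge\Lambda\tau^2$, with error probability at most $1/4$. It uses a bounded number of Poisson samples of the two kinds, of mean sizes $\ga N'$ and $\ga\bar N'$. It reads only the points whose $(u,w)$, or $u$ for the second kind, lies in the cell enlarged threefold. A majority vote over $C\log n$ repetitions reduces the error probability to $n^{-10}$.

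For each $b$, we can run $b$ such votes in every cell so that all the votes are independent. To do this, split the processes by random thinning according to the vote, the repetition, and the grid index of the cell modulo $3$. Split the second process also according to the $w$-position of the cell, of which there are at most $C\omega'^{-(k-d)}$. Cells that share a part then read disjoint regions of it.

Reject if, for some $b$, at least $A$ votes reject. For each $b$ there are at most $Cn^2$ votes, so the probability that at least $A$ of them err is at most $(Cn^{-8})^A$. Suppose this happens for no $b$. If $\sup|G|\le\theta$, we accept. Conversely, if we accept, then
\[
b\cdot\#\{i:Q_i\ge\Lambda b\theta^2\}<2A\qquad\text{for every }b .
\]
For the largest $b$ the set is empty. Summing over the dyadic levels gives $\sum_iQ_i\la A\theta^2$. Each cell has volume $1/A$, so $\int G^2\la\theta^2$, as required.

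\medskip
\emph{Step 2. A quadratic statistic.} Fix a cell, and work in $L^2$ of the uniform probability on it. As before, we may assume that $\tau$ is below any fixed negative power of $\log n$. We shall construct a pilot estimate and a random function $\hat G$. On a pilot event of probability at least $0.9$, the conditional mean $\tilde G$ and covariance operator $\Sigma$ of $\hat G$ will satisfy
\begin{equation}\label{goal}
\|\tilde G-G\|\la\tau,\qquad \|\Sigma\|_{\rm HS}\la\tau^2 .
\end{equation}
Here HS denotes the Hilbert--Schmidt norm. The inner product of two conditionally independent copies of $\hat G$ has mean $\|\tilde G\|^2$ and variance
\[
\|\Sigma\|_{\rm HS}^2+2\langle\tilde G,\Sigma\tilde G\rangle\la\tau^4+\tau^2\|\tilde G\|^2 .
\]
By Chebyshev's inequality, thresholding it gives the cell test.

The pilot $\pi$ is a kernel estimate of $\bar g$ with a bandwidth $h\le\omega$ such that $\bar N'h^d\ge1$. Bernstein's inequality on a grid, and the usual bias bound, give with probability at least $0.9$
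\begin{equation}\label{pilot}
\sup|\partial_t^j(\pi-\bar g)|\la h^{-j}\{h^s+(\bar N'h^d)^{-1/2}\},\qquad 0\le j<s .
\end{equation}
The supremum is over $|t|\le2$ and the $u$-range of the cell. With the bandwidths below, the bound for $j=0$ is less than $\gamma$. So $\pi(\cdot,u)$ has a first zero $\hat f(u)$ in $(-1,1)$, and $|\hat f-f|\la h^s+(\bar N'h^d)^{-1/2}$. By \eqref{Abound},
\begin{equation}\label{omega}
\bar N'\omega^d\tau^2=N\omega\theta^2/A\ge1 .
\end{equation}

\medskip
\emph{Step 3. The plug-in case.} Suppose that $h=\min(\omega,\tau^{1/s})$ satisfies $\bar N'h^d\tau^2\ge1$. With this bandwidth, $|\hat f-f|\la\tau$. Let $\hat G(u,w)$ be the kernel estimate of $g$ at $(\hat f(u),u,w)$, with bandwidth $\ell$ in $z$ and $\ell_w=\min(\ell,\omega')$ in $w$. Then $|\tilde G-G|\la\tau$.

The covariance kernel is $\la(N'\ell^d\ell_w^{k-d})^{-1}$. It vanishes outside a fraction $CA\ell^{d-1}\ell_w^{k-d}$ of the pairs of points in the cell. Hence
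\[
\|\Sigma\|^2_{\rm HS}\la\frac{A}{N'^2\ell^{d+1}\ell_w^{k-d}}
\le b^2\max\Big\{\frac A{N^2\ell^{k+1}},\frac{A^2}{N^2\ell^2}\Big\}\le\tau^4 .
\]
Here we used \eqref{Abound} and the fact that $\omega=\ell$ when $\omega'<\ell$. This proves \eqref{goal}.

\medskip
\emph{Step 4. Expansion in the remaining case.} Put $\eta=\tau^{1/s}\ge\ell$. By \eqref{omega}, Step 3 can fail only if $\eta<\omega$. Then $\omega'=1$, $\omega^{d-1}=1/A$ and $\bar N'=N'$. The failure of Step 3 and \eqref{omega} give
\[
\eta<N'^{-1/(2s+d)}\le\omega .
\]
Let $h=2^J\eta$ be the largest dyadic multiple of $\eta$ not exceeding $N'^{-1/(2s+d)}$. We have
\begin{equation}\label{three}
A\le N'^2\eta^{4s+k+1},\qquad h^2\le\eta,\qquad h^s\le\eta .
\end{equation}
The first inequality follows from \eqref{Abound} and $N'\eta^{2s}=N\ell^{2s}$. It implies $\eta\ge N'^{-2/(4s+k+1)}$, which gives the second. For the third, put $\kappa=2s^2/(2s+d)$. Since $1\le N'\le N$,
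\[
N'\tau^2=N\theta^2\ge\max(1,N^{1-\kappa})\ge N'^{1-\kappa}\ge N'h^{2s^2}.
\]
In particular, $h$ is below any fixed negative power of $\log n$.

Put $h_\nu=2^{-\nu}h$ for $0\le\nu\le J$. Let $\bar g^{[\nu]}$ be $\bar g$ smoothed with bandwidth $h_\nu$. Let $g^{[\nu]}$ be $g$ smoothed with bandwidth $h_\nu$ in $z$ and $\eta$ in $w$. Define $e_0=\bar g^{[0]}-\pi$ and $g_0=g^{[0]}$, and for $\nu\ge1$ define
\[
e_\nu=\bar g^{[\nu]}-\bar g^{[\nu-1]},\qquad g_\nu=g^{[\nu]}-g^{[\nu-1]} .
\]
For integers $j<s$, on the event \eqref{pilot},
\begin{equation}\label{pieces}
|\partial_t^je_\nu|\la h_\nu^{s-j}\ \ (\nu\ge0),\qquad |\partial_t^jg_\nu|\le Ch_\nu^{s-j}\ \ (\nu\ge1),\qquad|\partial_t^jg_0|\le C .
\end{equation}

Fix $u$. Let $P(x)$ and $E(x)$ be the Taylor polynomials, of degree less than $s$, of $\pi$ and of $\sum_\nu e_\nu=\bar g^{[J]}-\pi$ in the variable $x=t-\hat f(u)$. Then $P(0)=0$, $P'(0)\ge\gamma/2$, and the coefficients of $P$ are bounded. On the complex disc $|x|\le h$ we have $|P(x)|\ge\gamma|x|/4$ and $|E(x)|\la h^s$. By Rouch\'e's theorem, $P+E$ has exactly one zero $\Phi$ in the disc, and this zero is real. The argument principle and integration by parts give Lagrange's formula
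\begin{equation}\label{lagrange}
\Phi=\sum_{m\ge1}\frac{(-1)^m}{m}\,\operatorname*{Res}_{x=0}\Big(\frac{E(x)}{P(x)}\Big)^m .
\end{equation}

At $x=f-\hat f$ we have $|x|\la h^s\le\eta$. Taylor's theorem for $\bar g^{[J]}$ then gives $|P(x)+E(x)|\la\tau$. Since $(P+E)'\ge\gamma/4$ on $[-h,h]$, we obtain $|f-\hat f-\Phi|\la\tau$.

Integration over $|x|=h$ bounds the $m$th term of \eqref{lagrange} by $h(\Lambda h^{s-1})^m$. The terms with $m\ge s+1$ thus contribute $\la h^{s^2}\le\tau$, and we drop them. The residue of $x^j/P(x)^m$ is $\la1$, and it vanishes if $j\ge m$. Substitute the truncated series into
\[
G(u,w)=\sum_{j<s}\partial_t^jg^{[J]}(\hat f(u),u,w)\,\Phi^j/j!+O(\Lambda\tau).
\]
Up to $O(\Lambda\tau)$, the function $G$ is then a sum of $\la1$ monomials
\begin{equation}\label{monomial}
c(u)\,\partial_t^{j_0}g_{\nu_0}(\hat f(u),u,w)\prod_{i=1}^m\partial_t^{j_i}e_{\nu_i}(\hat f(u),u).
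\end{equation}
Here $m$ is bounded, $c(u)$ is known from the pilot, and $|c(u)|\la1$. Moreover $j_1+\dots+j_m\le m-j_0$, and $j_0\ge1$ whenever $m\ge1$.

Call all the $e$-factors \emph{small}, and call the $g$-factor small if $\nu_0\ge1$. If a monomial has $M\ge1$ small factors, they carry at most $M-1$ derivatives in total. List their bandwidths as $\eta\le l_1\le\dots\le l_M\le h$. By \eqref{pieces}, the monomial is $\la\sigma$ in absolute value, where
\[
\sigma=l_1^s\prod_{i=2}^M(l_i^s/l_1).
\]
Discard the monomials with $\sigma<\tau$. In each of the others, estimate every factor without bias by the corresponding kernel statistic, using independent samples for different factors. Let $\hat G$ be the sum of these estimated monomials. Then $|\tilde G-G|\la\tau$.

\medskip
\emph{Step 5. The covariance.} The covariance of a sum of $\la1$ random functions is dominated by $\Lambda$ times the sum of their covariances. So it suffices to treat one monomial. The only monomial with $M=0$ is $g_0$. The computation in Step 3 bounds its squared norm by $\Lambda A/(N'^2h^{d+1}\eta^{k-d})\la\tau^4$.

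Let $M\ge1$, and put $\lambda(l)=N'l^{2s+d}\asymp(l/h)^{2s+d}$. An estimated $e$-factor with bandwidth $l$ and $j$ derivatives has variance $\la l^{2(s-j)}/\lambda(l)$. Its values at $u$ and $u'$ are independent when $\|u-u'\|_\infty>4l$. The same holds for the $g$-factor, with the variance multiplied by $\eta^{-(k-d)}$, and with independence also when $\|w-w'\|_\infty>2\eta$.

Write each factor as its mean plus its error, and expand the product. Consider the term in which a nonempty set $I$ of the factors are errors, and let $l_I$ be their smallest bandwidth. Bound the covariance kernel and the measure of its support as in Step 3. The squared Hilbert--Schmidt norm of the covariance of this term is
\[
\la\sigma^4A\,\eta^{-(k-d)}\,l_I^{d-1}\prod_{\text{factors in }I}\lambda(l)^{-2}
\ \la\ \sigma^4A\,\eta^{-(k-d)}\,l_1^{d-1}\prod_{i=1}^M\lambda(l_i)^{-2}.
\]
The second inequality holds because $l^{d-1}\lambda(l)^{-2}$ is decreasing, $\lambda(l)\le1$ for $l\le h$, and $\lambda(h)\asymp1$. Put $y=\eta/l_1\le1$ and $W=\prod_{i\ge2}(l_i/h)$. By \eqref{three}, the last bound is
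\begin{equation}\label{HS}
\la\sigma^4\,y^{4s+d+1}\,W^{-4s-2d}.
\end{equation}

If $M=1$, then $\sigma=\tau y^{-s}$ and $W=1$, so \eqref{HS} is at most $\tau^4$. Suppose $M\ge2$. We claim that $h^s/l_1\le y^{s/2}$. For $s\le2$ this follows from $h^s\le\eta$. For $s>2$ it follows from $h^s\le\eta^{s/2}=y^{s/2}l_1^{s/2}$. Consequently
\[
\sigma=\tau y^{-s}W^s(h^s/l_1)^{M-1}\le\tau(W^2/y)^{s/2}.
\]
The monomial was kept, so $W^2\ge y$. Hence \eqref{HS} is at most
\[
\tau^4y^{2s+d+1}W^{-2d}\le\tau^4 .
\]
This proves \eqref{goal} and the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose $C_1$ so large that the following hold on every ball of radius $20kr$ centred within $(\log n)^2$ of the origin: $\nabla m_V$ oscillates by at most $1/\log n$, and both $r\|\nabla m_V\|$ and $r\|\nabla\log q_V\|$ are $o(1)$. This is possible by Lemma \ref{basic}. The constant $C_2$ is chosen below, and $C_0$ is as in that lemma.

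The nets can be chosen with at most $\exp(Cp_*\log n)$ configurations in all. Choose $C_3$ so that this number, multiplied by $Ce^{-A}$, is at most $1/n$. We condition on the box counts when applying Lemma \ref{local}. For a suitable bandwidth and large $C_4$, Hoeffding's inequality on a grid shows that the kernel estimates in (a) and (b) have $C^1$ error at most $\gamma^2/\log n$, with probability at least $1-Ce^{-A}$. It therefore suffices to bound each error probability below by $Ce^{-A}$.

\medskip
\emph{Part (i).} Let $S_0$ be $a$-sparse with $R(S_0)=R^*$. Take the candidate $S$ nearest to $S_0$, and any configuration for $S$. If one of its boxes has probability less than $n^{-2}$, it is ignored with probability at least $1-n^{-A}$. Otherwise, rotate its frame by $O(n^{-C_0})$ so that the first $d$ vectors span $S_0$. For the rotated frame, $g\bar g\ge0$, and $G=0$ if $\bar g$ is regular.

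By Lemma \ref{basic}(c), objection (a) does not occur. If the estimate of $\bar g$ is $2\gamma$-regular, then $\bar g$ is $\gamma$-regular for both frames. It follows that $\sup|G|\la n^{-2}$ for the original frame. Lemma \ref{local} then excludes objection (b). So $S$ is not discarded.

If the law is in $\cP$ and $\Delta_d=0$, then Lemmas \ref{basic}(b) and \ref{ident} give $R(S_*)=R^*$. As $S_*\subset T$ is $a$-sparse, the argument applies.

\medskip
\emph{Part (ii).} Fix a candidate $S$ with $\Delta:=R(S)-R^*\ge(\log n)^C\rho_n$. Then $n\Delta\ge(\log n)^Cp_*$. We find one configuration that objects to $S$. All its properties will hold with room to spare, so Lemma \ref{basic}(c) transfers them to the nearest configuration in the net.

Let $V=S+T$, enlarged within a set of at most $2a$ coordinates if its dimension is less than $k$. We omit the subscript $V$. By Lemma \ref{ident}, $\epsilon:=\|\Pi_S(I-\Pi_T)\|\le C\Delta^{1/2}$. We can choose the $w_2$-space so that
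\begin{equation}\label{tilt}
\|\Pi_Tv\|\le2\epsilon\qquad\text{for every unit vector }v\text{ in it}.
\end{equation}
This is trivial if $\epsilon>1/2$. Otherwise, apply $I-\Pi_S$ to a subspace of $V\cap T^\perp$ of dimension $\dim V-k$.

Cover the ball of radius $(\log n)^2/2$ by a grid of cubes of diameter $r$, with axes adapted to $S$. The mass outside the ball is at most $n^{-2}$. Apply \eqref{fibre} and the inequality $\min(\sum_ix_i,\sum_jy_j)\le\sum_{i,j}\min(x_i,y_j)$ for nonnegative numbers. This gives cubes $Z\times B$ and $Z\times B'$ such that
\begin{equation}\label{pair}
\int_Z\min\Big\{\int_BD^+dw,\ \int_{B'}D^-dw\Big\}dz\ga\Delta .
\end{equation}
In particular, the two cubes contain points $x$ and $x'$, with the same $z$, such that $m(x)>0>m(x')$. Also $q(x),q(x')\ga\Delta$. Let $\mathcal N$ be the union of the balls of radius $20kr$ about $x$ and $x'$. Say that there is a \emph{clash} if two points of $\mathcal N$ with the same $z$ have $m\ge r/\log n$ and $m\le-r/\log n$.

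If there is a clash, centre the boxes at these two points. For large $C_2$ we get $g(0)\bar g(0)\le-cr^2/(\log n)^2\le-3\gamma^2$. Both boxes have probability $\ga\Delta$. By Chernoff's bound their counts exceed $A(\log n)^{C_4}$, provided the exponent $C$ in the theorem is large. Objection (a) follows.

Suppose there is no clash. Then one of $|m(x)|$ and $|m(x')|$ is $o(r)$; by symmetry, say the first. Condition (3) gives $\|\nabla m(x)\|\ge1/(2L)$. Let $\nu$ be the direction of this gradient. Moving from $x$ by distance $r$ in opposite $w$-directions shows that $\nu=e+o(1)$ for a unit vector $e\in S$.

Next move both $x$ and $x'$ by $Cr/\log n$ along $e$. The first point then has $m\ge r/\log n$, so the second has $m>-r/\log n$. Thus $|m(x')|\le o(r)(1+\|\nabla m(x')\|)$. Condition (3) now gives $\|\nabla m(x')\|\ge1/(2L)$, and $|m(x')|=o(r)\|\nabla m(x')\|$. Let $\nu'$ be the direction of $\nabla m(x')$. Moving both points by distance $r$ along $\nu-\nu'$ shows that $\nu'=\nu+o(1)$.

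Take $e$ as the $t$-axis, and measure $z$ from its common value at $x$ and $x'$. On $\mathcal N$ we have $cq\le\partial_tD\la q$. Over the ranges of $(u,w)$ used below, the zero set of $D$ is a graph $t=F(u,w)$ with $F=o(r)$. On this set $\nabla m\in T$, since otherwise $m$ would take both signs on a fibre over $T$. Thus \eqref{tilt} gives
\begin{equation}\label{lip}
\|\nabla_{w_2}F\|\le C\Delta^{1/2}.
\end{equation}

Centre the reference box at whichever of $x,x'$ has the larger density. Then $\bar g$ is $cr$-regular, and so $4\gamma$-regular. Let $t=f(u)$ be its zero, in the original units. In \eqref{pair}, bound the minimum by its first argument when $t\le f(u)$ and by its second otherwise. For one of the two cubes we obtain
\begin{equation}\label{avg}
q_0\cdot\mathrm{average}\,(F-f)^2\ge\Delta/\Lambda_1 .
\end{equation}
Here $q_0$ is $q(x)$ or $q(x')$, and the average is over $u\in[-r,r]^{d-1}$ and $w$ in $B$ or $B'$, respectively. The factor $\Lambda_1\la1$ does not depend on $r'$.

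Cover this $w$-cube by a grid of side $2r'$ in the coordinates $(w_1,w_2)$. On one of the small cubes, \eqref{avg} holds with $C\Lambda_1$ in place of $\Lambda_1$. Centre the test box there. Let $F^\circ(u,w_1)$ be the zero of $g$, in the original units. It lies between the extreme values of $F(u,w_1,\cdot)$ on the box, so \eqref{lip} gives $|F^\circ-F|\le Cr'\Delta^{1/2}$. Choose $C_2$ so that $r'^2\Lambda_1=o(1)$. Since $q_0\le C$ and $|G|\ge c|F^\circ-f|$, we conclude that
\[
\int_{[-1,1]^{k-1}}G^2\ga\Delta/q_0 .
\]

Both boxes have probability $\ga q_0\ga\Delta$. With probability at least $1-Ce^{-A}$, therefore, $N\ga nq_0$ and the configuration is not ignored. For $1\le N\le n$ we have $N\theta(N,A)^2\le Cn\theta(n,A)^2$. Indeed, each of the three terms contributes a quantity that increases with $N$ or is at most $1$. Thus $\theta(N,A)^2\la\rho_n/q_0$. If the exponent $C$ in the theorem is large, Lemma \ref{local} gives objection (b).
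\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Let $\bX\sim N(0,I_p)$. Its first $d$ coordinates are $(t,u)$, and they span $S_0$. Fix a smooth, compactly supported function $f_0$ with $f_0(u)=\|u\|^2/2$ for $\|u\|\le2$, and put $t'=t-f_0(u)$. Let $m_0$ be a smooth, odd, nondecreasing function of $t'$ that equals $t'$ for $|t'|\le1/4$ and equals $1/2$ for $t'\ge1$. Let $K$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$.

We specify a law by $m(x)=\E(Y\mid\bX=x)$. In every construction, $m-m_0$ depends on at most $k$ orthonormal linear forms, including $t$ and $u$. It is supported in $|t'|\le1/8$, has H\"older norm at most $C(s,k)$, and has a small $C^1$ norm. Moreover, $m$ has the sign of
\[
\zeta=t-f_0(u)-f(u)-H(y),
\]
where $(t,y)$ are orthonormal coordinates, including $u$, on an $a$-sparse subspace $T$ of dimension at most $k$. We take $T=S_0$ if $H=0$.

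Such laws belong to $\cP_0$ for $L\ge L_0(s,k)$. Indeed, $m_V(x)=\E m(x+\Pi_{V^\perp}\bX)$ inherits the H\"older bound, which gives Condition (2). For $V\supset T$ we have $\partial_tm_V\ge1/2$ when $|t'|\le1/4$, and $|m_V|\ge1/4$ elsewhere, which gives Condition (3). For Condition (4), use the zeros of $m_T$ above $u=0$ and above the $d-1$ unit coordinate vectors. If $H=0$, then $\Delta_d=0$.

\begin{lemma}\label{gap}
For a law of this form, suppose that $|H|\le C\theta$. Suppose there are a unit vector $v\in T\cap S_0^\perp$ and a step $\eta\le1$ such that
\[
|H(y+\eta v)-2H(y)+H(y-\eta v)|\ge c\theta
\]
on a set of $y$ of measure at least $c$ in the unit cube. If $\theta$ and the Lipschitz constants of $f$ and $H$ are small enough, then $\Delta_d\asymp\theta^2$.
\end{lemma}

\begin{proof}
We have $|m|\asymp\min(1,|\zeta|)$. The rule $\mathrm{sign}(t-f_0-f)$ shows that $R(S_0)-R^*\le C\theta^2$.

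Let $S$ have dimension $d$ and $R(S)-R^*\le\theta^2$. Lemma \ref{ident}, applied to both $S$ and $S_0$, gives $\|\Pi_S-\Pi_{S_0}\|\le C\theta$. Hence $v_S=(I-\Pi_S)v$ satisfies $\|v_S-v\|\le C\theta$. Consider the second difference of $\zeta$ with step $\eta v_S$. The function $f_0$ contributes $O(\theta^2)$. The function $f$, and the replacement of $v$ by $v_S$ in $H$, contribute small multiples of $\theta$. So on the given set of $y$, the values of $\zeta$ at $x$ and $x\pm\eta v_S$ have range at least $c\theta$.

Each of these three values is $t$ plus a function of the other coordinates. For $t$ in an interval of length $c\theta$, one of them therefore exceeds $c\theta$ and another is below $-c\theta$. A rule based on $\Pi_Sx$ takes the same value at the three points, so it disagrees with the Bayes rule at a point where $|m|\ge c\theta$. Integrate over a bounded part of $S+T$, on which the normal density is bounded below. This gives $R(S)-R^*\ge c\theta^2$.
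\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to treat the largest of the three terms. For it we give null and alternative mixtures whose sample laws are within $\alpha$ in total variation.

\medskip
\emph{The first two terms.} Put $a'=a-k+1$ and $b=\lfloor(p-k+1)/a'\rfloor$. Among the last $p-k+1$ coordinates, form $a'$ blocks of size $b$. Choose one coordinate and one sign in each block, uniformly and independently, and let $v$ be the resulting unit vector. For an independent copy $v'$, the overlap $\varrho=v^\T v'$ is the average of $a'$ independent symmetric variables $\epsilon_i\in\{0,\pm1\}$. They satisfy $\E\exp\{\epsilon_i^2\log(1+b)\}=2$. The sub-Gaussian norm of $\varrho$ is thus at most $C\{a'\log(1+b)\}^{-1/2}\le Cp_*^{-1/2}$. Hence, for a small $c_0=c_0(\alpha,k)$,
\begin{equation}\label{overlap}
\E\exp(c_0p_*\varrho^2)\le1+\alpha^2 .
\end{equation}

Fix a smooth function $\beta$ supported in $(0.4,0.6)$, with $|\beta|\le1$, $\beta(1/2)\ne0$ and $\int\beta=\int x\beta(x)\,dx=0$. Let $\varphi$ be the standard normal density, and put $y=(x_2,\dots,x_{k-1},v^\T x)\in\R^{k-1}$. For small $\ell$ and $l\in\{1,\ell\}$, define
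\begin{equation}\label{bumps}
H(y)=\frac{\ell^s}{\varphi(y_{k-1})}\sum_j\xi_j\prod_{i=1}^{k-1}\beta(y_i/l-j_i),\qquad m=m_0-K(t'/\ell)H(y).
\end{equation}
Here $j$ ranges over $\{0,\dots,\lfloor1/l\rfloor-1\}^{k-1}$, and the $\xi_j$ are independent signs. These laws have the form described above, with $f=0$. Lemma \ref{gap}, with $\eta=l/4$, gives $\Delta_d\asymp\ell^{2s}$.

The chi-squared divergence of this mixture from the null law $m_0$ satisfies
\[
1+\chi^2\le\E\exp\Big\{n\,\E_{\bX}\frac{(m-m_0)(m'-m_0)}{1-m_0^2}\Big\}=\E\exp(\xi^\T\mathbf M\xi'),
\]
where primes denote an independent draw, and the matrix $\mathbf M$ depends on $(v,v')$. Given the first $k-1$ coordinates, every linear combination of the bumps is orthogonal to $1$ and $v^\T\bX$. The Hermite expansion therefore bounds the conditional correlation of two such combinations by $\varrho^2$. The bumps have disjoint supports, so
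\[
\|\mathbf M\|_{\rm op}\le C\lambda\varrho^2,\qquad\lambda=n\ell^{2s+1}l^{k-1}.
\]

Put $\ell_1=(p_*/n)^{1/(2s+1)}$ and $\ell_2=(p_*/n^2)^{1/(4s+k+1)}$. If $\ell_1\ge\ell_2$, take $l=1$ and $\ell=c\ell_1$. There is a single bump and $C\lambda\le c_0p_*$, so \eqref{overlap} gives $\chi^2\le\alpha^2$.

If $\ell_2>\ell_1$, take $l=\ell=c\ell_2$. Then $\lambda=c^{2s+k}(\ell_1/\ell_2)^{2s+1}$, so $\|\mathbf M\|_{\rm op}\le1/2$ for small $c$. Comparing the signs with standard normal variables gives
\[
\E_{\xi,\xi'}e^{\xi^\T\mathbf M\xi'}\le\det(I-\mathbf M^\T\mathbf M)^{-1/2}
\le\exp\big(C\lambda^2\ell^{-(k-1)}\varrho^4\big)\le\exp(c_0p_*\varrho^2).
\]
Again $\chi^2\le\alpha^2$.

\medskip
\emph{The third term.} For $d=1$ it is smaller than the first, so let $d\ge2$. For a small constant $c$ and a large constant $C'$, put
\[
h=cn^{-1/(2s+d)},\quad\delta=h^s,\quad M=\lceil2\log n\rceil,\quad\Omega=C'M^2,\quad\ell=\delta/\Omega,\quad\theta=\ell^s .
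\]
Let $\chi\ge0$ be smooth and supported in $(-1,1)^{d-1}$, with integer translates that sum to one. Put
\[
f(u)=\delta\sum_{j\in\mathbb Z^{d-1}}\xi_j\,\chi(u/h-j),
\]
where the $\xi_j$ are independent, and each is the mean of $M$ independent uniform variables on $[-1,1]$. Let $\Theta$ be smooth, with period one and values in $[0,1]$. Let it equal $1$ near the integers and $0$ near the half-integers. For $\vartheta\in\{0,1/2\}$, define
\begin{equation}\label{ripple}
m_\vartheta=m_0-K(t'/h)\Big\{f(u)+\theta\,\beta(x_{d+1})\,\Theta\Big(\frac{t'-f(u)}{\ell}+\vartheta\Big)\Big\}.
\end{equation}

The two perturbations have amplitudes $h^s$ and $\ell^s$, and bounded H\"older norms after division by these amplitudes and rescaling by $h$ and $\ell$. So their H\"older norms are bounded and their $C^1$ norms tend to zero. Since $\delta/h\to0$ and $\theta/\ell\to0$, the unique zero in $t'$ is
\[
t'=f(u)\quad\text{if }\vartheta=1/2,\qquad t'=f(u)+\theta\beta(x_{d+1})\quad\text{if }\vartheta=0 .
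\]
The first case is a null law. In the second, Lemma \ref{gap} gives
\[
\Delta_d\asymp\theta^2\asymp n^{-2s^2/(2s+d)}(\log n)^{-4s}.
\]
It remains to show that the Kullback--Leibler divergence between the two mixtures tends to zero.

Condition on the design, which has the same law under both. Labels outside the strip $|t'|\le h$ carry no information. Inside the strip, generate $Y_i$ in two stages. First draw a sign $B_i$ with mean $(m_\vartheta-m_0)(\bX_i)/(4\delta)\in[-1/2,1/2]$. Then draw $Y_i$ with mean $m_0(\bX_i)+4\delta B_i$. If two laws of $B_i$ have means differing by $x$, their divergence is at least $x^2/2$. The divergence between the resulting laws of $Y_i$ is at most $32\delta^2x^2$.

Write $\mathrm{KL}(U)$ for the divergence between the two laws of a vector $U$, and put $\kappa=64\delta^2$. If $U$ consists of labels and signs with indices other than $i$, the chain rule gives
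\[
\mathrm{KL}(U,Y_i)\le(1-\kappa)\,\mathrm{KL}(U)+\kappa\,\mathrm{KL}(U,B_i).
\]
Applying this to each index in turn, as in \citet{PW}, yields
\[
\mathrm{KL}(Y_1,\dots,Y_n)\le\E_I\,\mathrm{KL}(B_i:i\in I),
\]
where $I$ retains each point of the strip independently with probability $\kappa$.

Join two retained points if their $u$-coordinates are within $2h$ in the maximum norm. Different components involve disjoint sets of the $\xi_j$, so their divergences add. On a component of size $\nu$, every sign pattern has probability between $4^{-\nu}$ and $(3/4)^\nu$. Its divergence is thus at most $\nu\log3$.

Consider first the components with more than $M$ points, and average over the design as well as $I$. An observation is retained and lies within $2h$ of a given $u$ with probability at most $C\kappa h^d\le e^{-2}/n$, if $c$ is small. Each point of such a component lies in a connected set of size $M+1$. By Cayley's formula, the expected number of these points is at most
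\[
(M+1)\binom n{M+1}(M+1)^{M-1}(e^{-2}/n)^M\le ne^{1-M}\to0 .
\]

Now consider a component of size $\nu\le M$. It involves at most $CM$ of the $\xi_j$; let $\pi$ be their joint density. Given $\xi$, the probability of a sign pattern is a product of $\nu$ factors. By \eqref{ripple}, each is an affine function of $\xi$ plus a multiple of $\Theta$. Expanding gives $2^\nu$ terms $P(\xi)\Psi(\xi,\vartheta)$. Put $\partial=\sum_j\partial/\partial\xi_j$. The function $P$ is a product of at most $M$ affine factors. On the support of $\pi$, these factors and their $\partial$-derivatives are bounded by one. The function $\Psi$ is bounded by one and has period one in $\vartheta\in\R$. Because the translates of $\chi$ sum to one,
\begin{equation}\label{shift}
\Psi(\xi+x\mathbf 1,\vartheta)=\Psi(\xi,\vartheta-\Omega x).
\end{equation}

Let $\Psi_0$ be $\Psi$ minus its average over $\vartheta$. Let $\Psi_{i+1}$ be the periodic, mean-zero primitive of $\Psi_i$ in $\vartheta$. These functions are bounded by $2$ and satisfy \eqref{shift}. Hence $\Psi_0=(-\Omega)^{-M}\partial^M\Psi_M$.

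The density of each $\xi_j$ is a convolution of $M$ uniform densities, each of total variation $M$. For $i\le M$, its $i$th distributional derivative therefore has total mass at most $M^i$. Integration by parts and the Leibniz rule give
\[
\Big|\int P\Psi_0\,\pi\Big|\le2\Omega^{-M}\|\partial^M(P\pi)\|_{\rm TV}\le2\Big(\frac{M+CM^2}{\Omega}\Big)^M\le2\cdot10^{-3M},
\]
if $C'$ is large. The probability of a pattern thus changes by at most $4\cdot2^M10^{-3M}$ between $\vartheta=0$ and $\vartheta=1/2$. There are at most $2^M$ patterns, each of probability at least $4^{-M}$. The chi-squared divergence of the component is at most $16(32\cdot10^{-6})^M\le n^{-2}$. There are at most $n$ components, so their total contribution also tends to zero. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{select}}

\begin{proof}
Let $d<d_*$. Conditions (1)--(4) hold for the pair $(d,d_*)$. Also $\Delta_d\ge\Delta_{d_*-1}$ and $\rho_n(d,d_*)\le\rho_n(d_*-1,d_*)$. By Theorem \ref{upper}(ii), $\psi_{d,d_*}$ rejects with probability at least $1-1/n$. By Theorem \ref{upper}(i), each $\psi_{d_*,k'}$ with $d_*<k'\le k$ accepts with probability at least $1-1/n$. A union bound proves the first claim. For the converse, a selection rule $\tilde d$ defines the test $1\{\tilde d>d\}$. Apply Theorem \ref{lower} to it with $k=d+1$, noting that the laws constructed there satisfy the conditions for the original $k$ as well.
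\end{proof}

\subsection{Proof of Theorem \ref{learn}}

\begin{proof}
Use the prior \eqref{bumps} with a fixed $v$, with $l=\ell$, and with $\ell^{2s}=\varepsilon n^{-2s/(2s+k)}$. Then $\Delta_d\asymp\ell^{2s}$ for every $\xi$. Let $\bar\xi_j$ and $\bar H$ be the posterior means of $\xi_j$ and $H$. Changing one sign changes the sample law by at most $Cn\ell^{2s+k}\le C\varepsilon$ in Kullback--Leibler divergence. Conditioning on the other signs, and using the inequalities of Jensen and Pinsker, gives $\E\bar\xi_j^2\le C\varepsilon$.

Let $\phi_0=\mathrm{sign}(t')$. It uses $d$ indexes, so $\mathrm{err}(\phi_0)\ge R_d$. The posterior mean of $\mathrm{err}(\phi_0)-\mathrm{err}(\hat\phi)$ is
\[
\tfrac12\E_{\bX}\big[(\hat\phi-\phi_0)\{m_0-K(t'/\ell)\bar H\}\big]\le\E_{\bX}(|\bar H|-|t'|)^+\le C\ell^{2s}\ell^{k-1}\sum_j\bar\xi_j^2 .
\]
Its expectation is at most $C\varepsilon\ell^{2s}$. For at least one $\xi$, therefore, $\E\,\mathrm{err}(\hat\phi)\ge R_d-C\varepsilon\Delta_d$.
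\end{proof}

\end{document}
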